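\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\EQ}{\mathbb{E}_{\mathbb{Q}}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\iu}{\mathrm{i}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\br}{\boldsymbol{\rho}}
\newcommand{\bo}{\boldsymbol{\omega}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bR}{\mathbf{R}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Law}{Law}

\title{A criterion for uniform-in-time propagation of chaos\\ in mean-field Belavkin filtering}
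\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Starting from a theorem of Chalal, Amini and Guo, we study the long-time mean-field limit of $N$ continuously measured finite-dimensional quantum particles. We measure the deviation from the mean-field Belavkin filters by a quantity $\delta_N$ that controls the conditional marginals in trace norm. Without feedback, we prove that the estimate $\delta_N(t)\le C(e^{-\lambda t}\delta_N(0)+N^{-1/2})$ holds for all $N$, all times and all initial states if and only if two one-particle conditions are met: the averaged equation has a globally attracting, linearly stable equilibrium, and the filter started at this equilibrium is stable. The estimate then persists under feedback with a small Lipschitz constant. The interaction need not be weak, the efficiency is any number in $(0,1]$, and the initial state may be mixed and entangled. For a Hermitian measurement operator with simple spectrum the criterion is algebraic, and for every interaction it holds for almost every free Hamiltonian. The rate $N^{-1/2}$ cannot be improved in general.

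\textit{Keywords:} Quantum filtering, Mean-field Belavkin equation, Uniform-in-time propagation of chaos, Filter stability, Purification.
\end{abstract}

\section{Introduction}

A classical mean-field (MF) system consists of $N$ diffusions coupled through their empirical measure,
\[
\dd X^j_t=b(X^j_t,\mu^N_t)\dd t+\sigma(X^j_t)\dd W^j_t,\qquad \mu^N_t=\frac1N\sum_{k=1}^N\delta_{X^k_t}.
\]
Propagation of chaos means that, for large $N$, a fixed number of particles behave like independent copies of a McKean--Vlasov process. The usual error bounds grow exponentially in time, so they say nothing beyond times of order $\log N$. This growth can often be removed when the limit has a stable equilibrium, see e.g.\ \cite{CH}.

Measured quantum particles raise a further difficulty. The state of one particle is conditioned on the records of all the others, and the interaction keeps entangling it with them. Stability of the averaged dynamics does not by itself show that these correlations stay small.

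The MF limit of quantum filtering is due to Kolokoltsov \cite{K1,K2}, who adapted the counting method of Pickl \cite{Pickl}. Chalal, Amini and Guo \cite[Theorem 1]{CAG} showed that the MF Belavkin equation with Lipschitz feedback is well posed for every efficiency $\eta$. For $\eta=1$ they stated the bound
\begin{equation}\label{old}
\E[\alpha_N(t)]\le e^{ct}\big(\alpha_N(0)+N^{-1/2}\big),\qquad \alpha_N(t)=1-\tr(\gamma^j_t\rho^j_t),
\end{equation}
where $\rho^j$ is the conditional state of particle $j$ and $\gamma^j$ is its MF approximation. For pure product states, this gives the rate $N^{-1/4}$ in trace norm. Guo \cite{Guo} has since treated mixed states and imperfect detection without feedback. For product initial states his rate is $N^{-1/4}$ in general and $N^{-1/2}$ in the invertible case, and he also allows correlated initial states. Kar \cite{Kar} obtained the rate $N^{-1/2}$ and a central limit theorem for pure product states, $\eta=1$ and no feedback. Infinite-dimensional particles are treated in \cite{BGH,K3}. All these estimates concern bounded time intervals. The review \cite[Section 7.1]{LZGD} points to the need for uniform-in-time estimates in feedback control.

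Here we determine exactly when the growing factor in \eqref{old} can be replaced by a decaying one, in the form
\[
\delta_N(t)\le C\big(e^{-\lambda t}\delta_N(0)+N^{-1/2}\big),
\]
for the deviation $\delta_N$ defined in \eqref{delta}. Theorem \ref{main} gives a necessary and sufficient condition, for zero feedback or feedback with a small Lipschitz constant. The condition involves only the one-particle dynamics and does not require the interaction to be small. Since $\delta_N(0)$ is bounded, the estimate also shows that chaos is \emph{generated}: every initial state becomes chaotic up to an error $O(N^{-1/2})$ after a time $O(\log N)$. The feedback cannot be arbitrary, as Remark \ref{limits} shows.

The proof removes one particle from the linear filtering equation. The resulting error is driven by the fluctuations of empirical observables and is damped by the stability of the filter. The fluctuations are controlled by quantizing a Lyapunov function of the averaged equation. Sections II and III describe the model, Section IV contains the theorem and its proof, and Section V gives an algebraic form of the criterion and the optimality of the rate.

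\subsection{Preliminaries}
Let $d\ge2$ and let $S_d$ be the set of density matrices on $\mathbb C^d$. We write $\|\cdot\|$, $\|\cdot\|_1$ and $|\cdot|$ for the operator, trace and Hilbert--Schmidt norms. Lipschitz constants and the $1$-Wasserstein distance $\cW$ refer to the trace norm on states. For a linear map $\Theta$ on matrices, $\Theta^\dagger$ is its Hilbert--Schmidt adjoint and $\|\Theta\|_\diamond$ is its diamond norm. This norm is submultiplicative, and $\|(\Theta\otimes\mathrm{id})X\|_1\le\|\Theta\|_\diamond\|X\|_1$ whatever the dimension of the second factor.

For a state $\rho$, set $\|X\|_\rho=\tr(\rho X^\dagger X)^{1/2}$. This is a seminorm, and
\[
\|BX\|_\rho\le\|B\|\,\|X\|_\rho,\qquad |\tr(\rho X^\dagger X')|\le\|X\|_\rho\|X'\|_\rho,\qquad \|[X,\rho]\|_1\le2\|X\|_\rho\ \text{ if }X=X^\dagger .
\]
On $(\mathbb C^d)^{\otimes N}$, subscripts $j,k$ indicate the factors on which an operator acts, and $\tr_j$ is the partial trace over factor $j$. We fix a Hilbert--Schmidt orthonormal basis $(E_a)_{a\le d^2}$ of Hermitian matrices and define the empirical observables $M_a=\frac1N\sum_j(E_a)_j$.

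Positive constants $C,c,\lambda$ may change from line to line. They depend only on the data $d,H,\hat H,A,L,\eta$ introduced below and on an upper bound for $\kappa$. They never depend on $N$, on time or on the initial states.

\section{Quantum filtering and control}
Fix a $d\times d$ matrix $L$ and $\eta\in(0,1]$. For a Hermitian matrix $h$, put
\[
\cD X=LXL^\dagger-\tfrac12\{L^\dagger L,X\},\qquad \cL_hX=-\iu[h,X]+\cD X,
\]
\[
\cK X=\sqrt\eta\,(LX+XL^\dagger),\qquad \cM(x)=\cK x-\tr(\cK x)x .
\]
We recall the linear form of the filtering equation \cite{BG}. Let $Y$ be a Brownian motion for a filtration $(\cF_t)$ under a reference probability $\Q$, and let $h_t$ be a bounded progressive Hamiltonian. The equation
\[
\dd\Phi_{t,s}=\cL_{h_t}\Phi_{t,s}\,\dd t+\cK\Phi_{t,s}\,\dd Y_t,\qquad\Phi_{s,s}=\mathrm{id},
\]
defines an invertible flow with moments of all orders. Given an independent Brownian motion $Y'$, one has $\Phi_{t,s}X=\EQ[V_tXV_t^\dagger\mid\cF_t]$, where $V_s=I$ and
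\[
\dd V_t=-(\iu h_t+\tfrac12L^\dagger L)V_t\,\dd t+LV_t\big(\sqrt\eta\,\dd Y_t+\sqrt{1-\eta}\,\dd Y'_t\big).
\]
Hence $\Phi_{t,s}$ is completely positive, $\tr\Phi_{t,s}x>0$ for $x\in S_d$, and pure states stay pure if $\eta=1$. As $\tr\Phi_{t,s}X$ is a martingale, splitting $X$ into its positive and negative parts gives
\begin{equation}\label{contr}
\EQ\big[\|\Phi_{t,s}X\|_1\,\big|\,\cF_s\big]\le\|X\|_1\qquad\text{for Hermitian $\cF_s$-measurable }X .
\end{equation}
The normalized state $x_t=\Phi_{t,s}x/\tr\Phi_{t,s}x$ solves the Belavkin equation
\begin{equation}\label{bel}
\dd x_t=\cL_{h_t}x_t\,\dd t+\cM(x_t)\big(\dd Y_t-\tr(\cK x_t)\dd t\big).
\end{equation}
Under the probability with density $\tr\Phi_{t,s}x$, the innovation $Y-\int\tr(\cK x_r)\dd r$ is a Brownian motion.

If $h_t$ is a bounded function of $(t,x_t)$ that is Lipschitz in $x_t$, then \eqref{bel} still has a unique strong solution in $S_d$ (compare \cite{MvH}). Indeed, compose the coefficients with the projection onto $S_d$ and solve the resulting Lipschitz equation. Then freeze the Hamiltonian process so obtained. By uniqueness, the solution is the normalized linear flow. All of this holds equally with several channels.

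\section{$N$-particle system and mean-field limit}
\subsection{The controlled $N$-particle filter}
Let $H,\hat H$ be Hermitian matrices, and let $A$ be a Hermitian operator on $\mathbb C^d\otimes\mathbb C^d$ that commutes with the exchange of the factors. The feedback $u:S_d\to\mathbb R$ satisfies
\[
|u(x)-u(x')|\le\kappa\|x-x'\|_1,\qquad u(I/d)=0 .
\]
The second condition is a normalization, since a constant control can be included in $H$. It gives $|u|\le2\kappa$.

Let $N\ge2$, let $Y^1,\dots,Y^N$ be independent $\Q$-Brownian motions, and let $(\cF_t)$ be their augmented filtration. From an \emph{arbitrary} $N$-particle state $\bo_0=\br_0$, define
\begin{equation}\label{zakai}
\dd\bo_t=\Big(-\iu[\bH_t,\bo_t]+\sum_j\cD_j\bo_t\Big)\dd t+\sum_j\cK_j\bo_t\,\dd Y^j_t,\qquad
\bH_t=\sum_j\big(H+u(\rho^j_t)\hat H\big)_j+\frac1N\sum_{j<k}A_{jk}.
\end{equation}
Here $\br_t=\bo_t/\tr\bo_t$ is the conditional state and $\rho^j_t$ is its $j$-th marginal. We write $\br^{1:k}_t$ for the marginal of the first $k$ particles. The physical probability $\PP$ has density $\tr\bo_t$ on $\cF_t$, and $\E$ is its expectation. Under $\PP$ the innovations $W^j=Y^j-\int\tr(\cK\rho^j_s)\dd s$ are independent Brownian motions, and $\br$ solves the $N$-particle equation of \cite{CAG}:
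\[
\dd\br_t=\Big(-\iu[\bH_t,\br_t]+\sum_j\cD_j\br_t\Big)\dd t+\sum_j\big(\cK_j\br_t-\tr(\cK\rho^j_t)\br_t\big)\dd W^j_t .
\]

\subsection{Mean-field limit}
Set $A^m=\tr_2(A(I\otimes m))$ and fix $\rho_0\in S_d$. The MF Belavkin equation is
\begin{equation}\label{mf}
\dd\tilde\gamma_t=\cL_{h_t(\tilde\gamma_t)}\tilde\gamma_t\,\dd t+\cM(\tilde\gamma_t)\dd W_t,\qquad
h_t(x)=H+u(x)\hat H+A^{m_t},\qquad m_t=\E\tilde\gamma_t,\qquad\tilde\gamma_0=\rho_0 .
\end{equation}
It is well posed in $S_d$ \cite[Theorem 1]{CAG}. Its solutions $\tilde\gamma^j$ driven by the $W^j$ are i.i.d. An observer who uses the MF model has access to the record $Y^j$, and computes
\begin{equation}\label{filter}
\dd\gamma^j_t=\cL_{h_t(\gamma^j_t)}\gamma^j_t\,\dd t+\cM(\gamma^j_t)\big(\dd Y^j_t-\tr(\cK\gamma^j_t)\dd t\big),\qquad\gamma^j_0=\rho_0 .
\end{equation}
Such record-driven filters, and the contraction \eqref{contr}, are also used in \cite{Guo}.

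Taking expectations in \eqref{mf} gives
\begin{equation}\label{mean}
\dot m_t=F(m_t)+w_t,\qquad F(x)=\cL_{H+A^x}\,x,\qquad w_t=-\iu\,\E\big[u(\tilde\gamma_t)[\hat H,\tilde\gamma_t]\big],\qquad |w_t|\le C\kappa .
\end{equation}
The vector field $F$ is quadratic, its flow $\phi_t$ preserves $S_d$, and
\begin{equation}\label{lin}
F'(m)z=\cL_{H+A^m}\,z-\iu[A^z,m].
\end{equation}

\section{Main result}
The functional $\alpha_N$ does not vanish when $\rho^j=\gamma^j$ is mixed, so we use another deviation. Let $Z_a=M_a-\tr(E_am_t)I$ and $v_t=\sum_a\tr(\br_tZ_a^2)$, and set
\begin{equation}\label{delta}
D^j_t=\E\big\|\br_t-\gamma^j_t\otimes\tr_j\br_t\big\|_1,\qquad D_t=\max_jD^j_t,\qquad f_t=\E\sqrt{v_t},\qquad \delta_N(t)=D_t+f_t,
\end{equation}
where $\gamma^j_t$ occupies the $j$-th factor. Thus $D^j_t$ is small when particle $j$ is close to $\gamma_t^j$ and nearly uncorrelated with all the others together. In particular $\E\|\rho^j_t-\gamma^j_t\|_1\le D_t$. The quantity $v_t$ is a conditional version of the mean square error used for Lindblad equations in \cite{CL}. We always have $\delta_N(t)\le C$, and
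\begin{equation}\label{init}
\br_0=x^{\otimes N}\quad\Longrightarrow\quad D_0=\|x-\rho_0\|_1,\qquad v_0=|x-\rho_0|^2+\frac{d-\tr x^2}{N}.
\end{equation}
In particular, $\delta_N(0)\le\sqrt{d/N}$ if $\br_0=\rho_0^{\otimes N}$.

Our first condition concerns the averaged equation.

\smallskip\noindent\textbf{(H1)} There is $m_*\in S_d$ such that $\phi_t(x)\to m_*$ for all $x\in S_d$, and all eigenvalues of $F'(m_*)$ on the traceless Hermitian matrices have negative real part.

\smallskip
Let $\Lambda_t$ be the linear flow of Section II from time $0$, with the constant Hamiltonian $H_*=H+A^{m_*}$. For $\sigma,x\in S_d$, let $\sigma_t$ and $x_t$ be the normalizations of $\Lambda_t\sigma$ and $\Lambda_tx$. Let $\E^\sigma$ be the expectation with density $\tr\Lambda_t\sigma$. Then
\[
\Delta_t(\sigma,x)=\E^\sigma\|\sigma_t-x_t\|_1=\EQ\|\Lambda_t\sigma-x_t\tr\Lambda_t\sigma\|_1
\]
is the error of a filter started at $x$ when the true initial state is $\sigma$. Our second condition is qualitative.

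\smallskip\noindent\textbf{(H2)} $\Delta_t(\sigma,m_*)\to0$ as $t\to\infty$, for every $\sigma\in S_d$.

\smallskip
When $\eta=1$ and (H1) holds, (H2) is exactly the purification of the filter started at $m_*$, by Lemma \ref{crit}.

\begin{theorem}[uniform-in-time propagation of chaos]\label{main}
Let $\eta\in(0,1]$ and let $H,\hat H,A,L$ be as above. The following assertions are equivalent.
\begin{enumerate}
\item[(a)] Conditions (H1) and (H2) hold.
\item[(b)] There are $C,\lambda>0$ such that, for $u=0$, all $N\ge2$, all initial states $\br_0$, $\rho_0$ and all $t\ge0$,
\begin{equation}\label{est}
\delta_N(t)\le C\big(e^{-\lambda t}\delta_N(0)+N^{-1/2}\big).
\end{equation}
\item[(c)] There are $\kappa_0,C,\lambda>0$ such that the same statement holds for every feedback with $\kappa\le\kappa_0$.
\end{enumerate}
When they hold, the constants can be chosen so that, for $\kappa\le\kappa_0$, all $k\le N$ and all $t\ge0$,
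\begin{equation}\label{marg}
\E\Big\|\br^{1:k}_t-\bigotimes_{j\le k}\gamma^j_t\Big\|_1+\cW\Big(\Law\big(\br^{1:k}_t\big),\Law\Big(\bigotimes_{j\le k}\tilde\gamma^j_t\Big)\Big)\le Ck\big(e^{-\lambda t}\delta_N(0)+N^{-1/2}\big).
\end{equation}
If moreover $\eta=1$, then $\E[1-\tr(\gamma^j_t\rho^j_t)]\le C(e^{-\lambda t}+N^{-1/2})$ for all initial states.
\end{theorem}

To cover an initial time interval, we use an estimate that needs neither (H1), nor (H2), nor a small $\kappa$.

\begin{proposition}\label{finite}
For every Lipschitz feedback and all initial states,
\[
\delta_N(t)+\E\|\gamma^j_t-\tilde\gamma^j_t\|_1\le Ce^{ct}\big(\delta_N(0)+N^{-1/2}\big).
\]
\end{proposition}

The proofs use the following one-particle objects. Let $\gamma^x_{t,s}$ solve \eqref{filter} from the value $x$ at time $s$. Let $\Phi^x_{t,s}$ be the linear flow with Hamiltonian $h_t(\gamma^x_{t,s})$, and put
\[
\Theta^x_{t,s}X=\Phi^x_{t,s}X-\gamma^x_{t,s}\tr\Phi^x_{t,s}X,\qquad \theta(t,s)=\sup_{x\in S_d}\EQ\|\Theta^x_{t,s}\|_\diamond .
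\]
By \eqref{contr}, $\EQ\|\Theta^x_{t,s}X\|_1\le2\|X\|_1$ for Hermitian $X$. Also $\Theta^x_{t,s}x=0$, whence $\Theta^x_{t,s}=\Theta^y_{t,r}\Theta^x_{r,s}$ with $y=\gamma^x_{r,s}$. Therefore
\begin{equation}\label{sub}
\theta(t,s)\le C,\qquad\theta(t,s)\le\theta(t,r)\,\theta(r,s)\qquad(s\le r\le t).
\end{equation}
The transition operator of \eqref{mf}, with the curve $(m_t)$ held fixed, is $P_{s,t}\varphi(x)=\EQ[\tr(\Phi^x_{t,s}x)\,\varphi(\gamma^x_{t,s})]$. For fixed $t$ and a Lipschitz map $G$ from $S_d$ to the Hermitian matrices, define
\[
G_s(x)=\EQ\big[(\Phi^x_{t,s})^\dagger G(\gamma^x_{t,s})\big],\qquad s\le t .
\]
Then $G_t=G$ and $\|G_s\|_\infty\le\|G\|_\infty$, where $\|G\|_\infty=\sup_x\|G(x)\|$. We call $G$ \emph{centered} if $\E\tr(\tilde\gamma_tG(\tilde\gamma_t))=0$, or equivalently $\tr(\rho_0G_0(\rho_0))=0$. Finally, set
\[
\ell_t=f_t+\kappa D_t+1/N .
\]
We first derive both results from Lemmas \ref{cavity}--\ref{mix}, which are proved afterwards and independently.

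\begin{IEEEproof}[Proof of Proposition \ref{finite}]
Apply Lemma \ref{lln} with $\mu=0$ to the constant maps $G=E_a-\tr(E_am_t)I$, and apply Lemma \ref{cavity} with $\theta\le C$. This gives
\begin{equation}\label{gron}
f_t\le C\Big(f_0+N^{-1/2}+\int_0^t\ell_s\,\dd s\Big),\qquad D_t\le C\Big(D_0+\int_0^t\ell_s\,\dd s\Big).
\end{equation}
Gronwall's lemma yields the bound on $\delta_N$.

Under $\PP$, the filter $\gamma^j$ solves the stochastic equation in \eqref{mf}, driven by $W^j$, with the extra drift $\cM(\gamma^j)\tr\cK(\rho^j-\gamma^j)$. Let $\hat\gamma^j$ solve the same equation without this drift, with $\hat\gamma^j_s=\gamma^j_s$. Apply It\^o's formula to $(|\gamma^j-\hat\gamma^j|^2+\epsilon)^{1/2}$. Since $\cM$ is Lipschitz on $S_d$, the second-order term is at most $C|\gamma^j-\hat\gamma^j|$. Letting $\epsilon\to0$ and using Gronwall's lemma, we obtain
\begin{equation}\label{couple}
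\E\|\gamma^j_t-\hat\gamma^j_t\|_1\le Ce^{c(t-s)}\int_s^t\E\|\rho^j_r-\gamma^j_r\|_1\,\dd r .
\end{equation}
For $s=0$ we have $\hat\gamma^j=\tilde\gamma^j$, which finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{main}]
Clearly (c) implies (b).

\paragraph{Sufficiency} Assume (a). Let $\kappa\le1$ be small enough for Lemmas \ref{lyap} and \ref{mix}, and fix a rate $\lambda$ valid in both. For a horizon $T$, put
\[
\psi(t)=e^{-\lambda t/2}\delta_N(0)+N^{-1/2},\qquad K=\sup_{t\le T}\frac{\delta_N(t)}{\psi(t)}<\infty .
\]
Note that $\int_0^te^{-\lambda(t-s)}\psi(s)\dd s\le C\psi(t)$.

Let $t\le T$. The maps $G^{a,t}$ of Lemma \ref{lyap} are centered and satisfy $\|G^{a,t}\|_\infty+\Lip G^{a,t}\le C\kappa$. Replacing $\rho^j_t$ by $\gamma^j_t$ in their arguments changes $\E b_t$ by at most $C\kappa D_t$. Lemmas \ref{lln} and \ref{mix}(iii) then give
\[
\E b_t\le C\kappa\Big(D_t+e^{-\lambda t}f_0+N^{-1/2}+\int_0^te^{-\lambda(t-s)}\ell_s\,\dd s\Big)\le C\kappa(1+K)\psi(t).
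\]
Use Proposition \ref{finite} for $t\le T_0$ and Lemma \ref{lyap} for $t\ge T_0$. We get $f_t\le C(1+\kappa K)\psi(t)$, and hence the same bound for $\ell_t$. Lemmas \ref{cavity} and \ref{mix}(i) now give $D_t\le C(1+\kappa K)\psi(t)$. Thus $K\le C(1+\kappa K)$, with $C$ independent of $T$ and $\kappa$. If $C\kappa\le1/2$, then $K\le2C$. This proves (c), with rate $\lambda/2$.

\paragraph{Propagation of chaos} For $j\le k$, let $\br^{j:k}_t$ be the marginal of particles $j,\dots,k$. The matrix $\br^{j:k}_t-\gamma^j_t\otimes\br^{j+1:k}_t$ is a partial trace of $\br_t-\gamma^j_t\otimes\tr_j\br_t$. A telescoping sum therefore bounds the first term of \eqref{marg} by $kD_t$.

Let $\nu_t$ be the law of $(\gamma^1_t,\dots,\gamma^k_t)$, and equip $S_d^k$ with the sum of the trace distances. By Lemma \ref{mix}(ii) and Kantorovich duality, the kernel $P_{s,t}$ multiplies $\cW$ by at most $Ce^{-\lambda(t-s)}$. Coupling coordinate by coordinate, so does $P_{s,t}^{\otimes k}$. Choose $0=t_0<\dots<t_n=t$ with steps at most $1$. By \eqref{couple},
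\[
\cW(\nu_t,\nu_0P^{\otimes k}_{0,t})\le C\sum_{i<n}e^{-\lambda(t-t_{i+1})}\,\cW\big(\nu_{t_{i+1}},\nu_{t_i}P^{\otimes k}_{t_i,t_{i+1}}\big)\le Ck\int_0^te^{-\lambda(t-s)}D_s\,\dd s\le Ck\psi(t).
\]
The measure $\nu_0P_{0,t}^{\otimes k}$ is the law of $(\tilde\gamma^j_t)_{j\le k}$, and the tensor product map is $1$-Lipschitz on $S_d^k$. This proves \eqref{marg}.

Let $\eta=1$ and $\varphi(x)=1-\tr x^2$. Then $P_{0,t}\varphi$ vanishes at pure states, so $P_{0,t}\varphi\le Ce^{-\lambda t}$ by Lemma \ref{mix}(ii). The last display with $k=1$ gives $\E\varphi(\gamma^j_t)\le Ce^{-\lambda t}+C\psi(t)$. The final assertion follows from $1-\tr(\gamma^j_t\rho^j_t)\le\varphi(\gamma^j_t)+\|\rho^j_t-\gamma^j_t\|_1$.

\paragraph{Necessity} Assume (b) and take $u=0$, so that $m_t=\phi_t(\rho_0)$. The flow preserves the compact convex set $S_d$, so $F$ has a zero $m_*\in S_d$ by Brouwer's theorem. Write $\bar\rho_t=\frac1N\sum_j\rho^j_t$. Then $|\E\bar\rho_t-m_t|\le f_t$, and $\E\bar\rho_t$ does not depend on $\rho_0$. Take $\br_0=x^{\otimes N}$ and apply \eqref{est} twice, with $\rho_0=x$ and with $\rho_0=m_*$. Using \eqref{init} and letting $N\to\infty$, we find
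\[
|\phi_t(x)-m_*|\le Ce^{-\lambda t}|x-m_*|,\qquad x\in S_d .
\]
Differentiating at $m_*$ along the segment to $x$ gives the same bound for $e^{tF'(m_*)}(x-m_*)$. The matrices $x-m_*$ span the traceless Hermitian matrices, so (H1) holds.

Now take $\rho_0=m_*$ and $\br_0=\sigma\otimes m_*^{\otimes(N-1)}$. Then $f_0\le CN^{-1/2}$. Since $\kappa=0$, the first inequality of \eqref{gron} involves $f$ only, and gives $\ell_s\le Ce^{cs}N^{-1/2}$. In Lemma \ref{cavity} we have $\mathring D^1_t=\Delta_t(\sigma,m_*)$, so $D^1_t\to\Delta_t(\sigma,m_*)$ as $N\to\infty$. Hence \eqref{est} yields $\Delta_t(\sigma,m_*)\le Ce^{-\lambda t}$, and (H2) holds.
\end{IEEEproof}

We turn to the lemmas. The first two need no stability assumption.

\begin{lemma}[removing one particle]\label{cavity}
Let $\Phi^{-j}_{t,s}$ be the linear flow of the particles other than $j$, with the Hamiltonian formed by the terms of $\bH_t$ that do not act on factor $j$. Let $\Phi^j_{t,s}$ and $\Theta^j_{t,s}$ be the maps $\Phi^x_{t,s}$ and $\Theta^x_{t,s}$ driven by $Y^j$, with $x=\gamma^j_s$. Put $\mathring D^j_t=\EQ\|(\Theta^j_{t,0}\otimes\Phi^{-j}_{t,0})\br_0\|_1$. Then
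\[
\mathring D^j_t\le\theta(t,0)D^j_0,\qquad |D^j_t-\mathring D^j_t|\le C\int_0^t\theta(t,s)\,\ell_s\,\dd s .
\]
\end{lemma}
\begin{IEEEproof}
Since $A=\sum_aA^{E_a}\otimes E_a$, the terms of $\bH_t$ acting on factor $j$ add up to $h_t(\gamma^j_t)_j+R^j_t$, where
\[
R^j_t=\sum_a(A^{E_a})_j\Big(Z_a-\frac1N(E_a)_j\Big)+\big(u(\rho^j_t)-u(\gamma^j_t)\big)\hat H_j .
\]
The operator $Z_a-(E_a)_j/N$ acts trivially on factor $j$. Set $\ell^j_t=\sqrt{v_t}+\kappa\|\rho^j_t-\gamma^j_t\|_1+1/N$, so that $\E\ell^j_t\le\ell_t$. For every $d\times d$ matrix $B$,
\begin{equation}\label{R}
\|R^j_t\|_{\br_t}\le C\ell^j_t,\qquad\|[R^j_t,B_j]\|_{\br_t}\le C\|B\|\,\ell^j_t .
\end{equation}

The flows $\Phi^j$ and $\Phi^{-j}$ have zero covariation. Their tensor product is thus the flow of \eqref{zakai} with $R^j$ removed. Variation of constants gives
\[
\bo_t=(\Phi^j_{t,0}\otimes\Phi^{-j}_{t,0})\br_0-\iu\int_0^t(\Phi^j_{t,s}\otimes\Phi^{-j}_{t,s})[R^j_s,\bo_s]\,\dd s .
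\]
Applying the map $X\mapsto X-\gamma^j_t\otimes\tr_jX$, we get
\begin{equation}\label{duh}
\bo_t-\gamma^j_t\otimes\tr_j\bo_t=(\Theta^j_{t,0}\otimes\Phi^{-j}_{t,0})\br_0-\iu\int_0^t(\Theta^j_{t,s}\otimes\Phi^{-j}_{t,s})[R^j_s,\bo_s]\,\dd s .
\end{equation}
We claim that, for Hermitian $\cF_s$-measurable $X$,
\begin{equation}\label{tens}
\EQ\big[\|(\Theta^j_{t,s}\otimes\Phi^{-j}_{t,s})X\|_1\,\big|\,\cF_s\big]\le\theta(t,s)\|X\|_1 .
\end{equation}
It suffices to treat $X\ge0$. By complete positivity, the norm is at most $\|\Theta^j_{t,s}\|_\diamond\cdot\tr\Phi^{-j}_{t,s}(\tr_jX)$. Because of the feedback, these two factors need not be independent. However, given $\cF_s$, the first is a square integrable functional of the increments of $Y^j$. It thus equals its conditional mean plus a stochastic integral against $Y^j$. The second equals $\tr X$ plus stochastic integrals against the $Y^k$, $k\ne j$. The factors are therefore conditionally uncorrelated, which proves \eqref{tens}.

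The trace norm of the left side of \eqref{duh} has $\Q$-expectation $D^j_t$. By \eqref{R}, $\EQ\|[R^j_s,\bo_s]\|_1=\E\|[R^j_s,\br_s]\|_1\le C\ell_s$, and \eqref{tens} gives the second inequality. For the first, use $\Theta^j_{t,0}\rho_0=0$ to replace $\br_0$ by $\br_0-\rho_0\otimes\tr_j\br_0$, and apply \eqref{tens}.
\end{IEEEproof}

\begin{lemma}[empirical averages]\label{lln}
Fix $t$ and let $G$ be centered. Suppose that $\|G_s\|_\infty\le g_s:=ge^{-\mu(t-s)}$ for $s\le t$, where $g>0$ and $\mu\ge0$. Then, with $C$ independent of $G$, $g$ and $\mu$,
\[
\E\Big\|\frac1N\sum_jG(\gamma^j_t)_j\Big\|_{\br_t}\le C\Big(g_0f_0+\frac g{\sqrt N}+\int_0^tg_s\ell_s\,\dd s\Big).
\]
\end{lemma}
\begin{IEEEproof}
Write $G^j_s=G_s(\gamma^j_s)_j$ and $\bar G_s=\frac1N\sum_jG^j_s$, and set
\[
B_s=\frac1{N^2}\sum_{j\ne k}G^j_sG^k_s=\bar G_s^2-\frac1{N^2}\sum_j(G^j_s)^2 .
\]
Let $\bR_s=\bH_s-\sum_jh_s(\gamma^j_s)_j$ and $\Psi_{t,s}=\bigotimes_j\Phi^j_{t,s}$. Variation of constants gives
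\[
\bo_t=\Psi_{t,s}\bo_s-\iu\int_s^t\Psi_{t,r}[\bR_r,\bo_r]\,\dd r .
\]
Under $\Q$ and given $\cF_r$, the pairs $(\Phi^j_{t,r},\gamma^j_t)$ are independent, and $(\Phi^j_{t,r})^\dagger I$ has mean $I$. Hence $\EQ[\Psi_{t,r}^\dagger B_t\mid\cF_r]=B_r$, and
\[
\EQ[\tr(\bo_tB_t)\mid\cF_s]=\tr(\bo_sB_s)+\EQ\Big[\int_s^t\tr\big(\bo_r\,\iu[\bR_r,B_r]\big)\dd r\,\Big|\,\cF_s\Big].
\]
By Bayes' formula, $\tr(\br_sB_s)-\int_0^s\tr(\br_r\,\iu[\bR_r,B_r])\dd r$ is a $\PP$-martingale. It has a continuous version, since the filtration is Brownian under the equivalent measure $\Q$.

Put $X_s=\tr(\br_sB_s)+2g_s^2/N$, so that $X_s\ge\|\bar G_s\|_{\br_s}^2+g_s^2/N$. The operator $\bR_s-R^j_s$ acts trivially on factor $j$. Let $\bar\ell_s=\frac1N\sum_j\ell^j_s$. By \eqref{R} and the Cauchy--Schwarz inequality,
\[
|\tr(\br_s[\bR_s,B_s])|\le2\|\bar G_s\|_{\br_s}\|[\bR_s,\bar G_s]\|_{\br_s}+\frac{Cg_s^2\bar\ell_s}N\le Cg_s\bar\ell_s\sqrt{X_s}.
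\]
By It\^o's formula and the concavity of the square root, the drift of $\sqrt{X_s}$ is at most $Cg_s\bar\ell_s+2\dot g_s/\sqrt N$. Therefore
\[
\E\|\bar G_t\|_{\br_t}\le\E\sqrt{X_t}\le\sqrt{X_0}+\frac{2g}{\sqrt N}+C\int_0^tg_s\ell_s\,\dd s .
\]
Since $G$ is centered, $\bar G_0=\sum_a\tr(E_aG_0(\rho_0))Z_a$, with $Z_a$ taken at time $0$. Thus $\sqrt{X_0}\le Cg_0(f_0+N^{-1/2})$.
\end{IEEEproof}

The next lemma is the reason why the interaction may be strong.

\begin{lemma}[damping of the fluctuations]\label{lyap}
Assume (H1). Then $|m_t-m_*|\le C(e^{-\lambda t}+\kappa)$. Define
\[
G^{a,t}(x)=u(x)\,\iu[\hat H,E_a]-\tr(E_aw_t)I,\qquad b_t=\sum_a\Big\|\frac1N\sum_jG^{a,t}(\rho^j_t)_j\Big\|_{\br_t}.
\]
There is $T_0$, depending only on the data, such that for all small enough $\kappa$ and all $t\ge T_0$,
\[
f_t\le C\Big(e^{-\lambda(t-T_0)}f_{T_0}+N^{-1/2}+\int_{T_0}^te^{-\lambda(t-s)}\,\E b_s\,\dd s\Big).
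\]
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a polynomial Lyapunov function} (compare \cite{Peet}). In the affine space of Hermitian matrices of trace one, the basin of $m_*$ is open. It thus contains a compact convex neighborhood $U$ of $S_d$. By linear stability and compactness, $|\phi_t(x)-m_*|\le Ce^{-\lambda t}|x-m_*|$ on $U$. For $\tau$ large, the smooth function $V_0(z)=\int_0^\tau|\phi_s(m_*+z)-m_*|^2\dd s$ is comparable to $|z|^2$ on $U-m_*$, and
\[
\nabla V_0(z)\cdot F(m_*+z)=|\phi_\tau(m_*+z)-m_*|^2-|z|^2\le-\tfrac12|z|^2 .
\]
Approximate $V_0$ in $C^2(U-m_*)$ by a polynomial, and subtract the affine part of this polynomial at $0$. The errors in the value and in the gradient are then arbitrarily small multiples of $|z|^2$ and $|z|$. We obtain a polynomial $V$ such that, on $U-m_*$,
\begin{equation}\label{V}
c|z|^2\le V(z)\le C|z|^2,\qquad|\nabla V(z)|\le C|z|,\qquad\nabla V(z)\cdot F(m_*+z)\le-\tfrac14|z|^2 .
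\end{equation}
We extend $V$ to all Hermitian matrices by projecting on the traceless part.

By \eqref{mean}, $\frac{\dd}{\dd t}V(m_t-m_*)\le-cV(m_t-m_*)+C\kappa^2$, which gives the first claim. Hence, for $T_0$ large, $\kappa$ small and $t\ge T_0$, we have $S_d-m_t\subset U-m_*$. Since $F$ is quadratic and $F(m_*)=0$,
\[
|F(m_t+z)-F(m_t)-F(m_*+z)|\le C|m_t-m_*|\,|z| .
\]
After increasing $T_0$ and decreasing $\kappa$, it follows that
\begin{equation}\label{q}
q_t(x):=\nabla V(x-m_t)\cdot\big(F(x)-F(m_t)\big)\le-\tfrac18|x-m_t|^2\qquad(x\in S_d,\ t\ge T_0).
\end{equation}

\emph{Step 2: quantization.} For a real polynomial $p$ in the coordinates $x_a=\tr(E_ax)$, let $\widehat p$ be the operator obtained by substituting $M_a$ for $x_a$ and symmetrizing each monomial. Below, $O(1/N)$ refers to the operator norm and is uniform over polynomials of bounded degree and bounded coefficients. Since $\|M_a\|\le1$ and $\|[M_a,M_b]\|\le2/N$, we have $\widehat p\,\widehat q=\widehat{pq}+O(1/N)$. Moreover,
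\begin{equation}\label{gar}
p\ge0\text{ on }S_d\quad\Longrightarrow\quad\widehat p\ge-C/N .
\end{equation}
To see this, we use the finite de Finetti theorem \cite[Theorem II.7]{CKMR}: the $n$-particle marginal of a permutation invariant state on $(\mathbb C^d)^{\otimes N}$ is within $4d^2n/N$, in trace norm, of $\int x^{\otimes n}\nu(\dd x)$ for some probability $\nu$ on $S_d$. It suffices to test $\widehat p$ on permutation invariant states. Terms with a repeated particle index contribute $O(1/N)$. So the expectation of $\widehat p$ is $\int p\,\dd\nu+O(1/N)$, which proves \eqref{gar}.

Let $\mathcal G_tB=\iu[\bH_t,B]+\sum_j\cD_j^\dagger B$, so that $\tr(\br_tB)$ has drift $\tr(\br_t\mathcal G_tB)$ under $\PP$. Put $U_a=\frac1N\sum_ju(\rho^j_t)(\iu[\hat H,E_a])_j$. We claim that
\begin{equation}\label{gen}
\mathcal G_t\widehat p=\widehat{\nabla p\cdot F}+\sum_a\widehat{\partial_ap}\;U_a+O(1/N).
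\end{equation}
For $p=x_a$, the interaction contributes $N^{-2}\sum_{j\ne k}\sum_b(\iu[A^{E_b},E_a])_j(E_b)_k$. Up to $O(1/N)$, this is the quantization of $\tr(-\iu E_a[A^x,x])$, and the other terms match exactly. For monomials of higher degree, the commutator with $\bH_t$ obeys the Leibniz rule, while
\[
\cD_j^\dagger(BB')-(\cD_j^\dagger B)B'-B\,\cD_j^\dagger B'=[L_j^\dagger,B][B',L_j].
\]
If $B,B'$ are monomials in the $M_a$, the right side is $O(N^{-2})$, and its sum over $j$ is $O(1/N)$. Reordering the factors also costs $O(1/N)$, because $[U_a,M_b]=O(1/N)$. This proves \eqref{gen}.

\emph{Step 3: conclusion.} For $t\ge T_0$, let $p_t(x)=V(x-m_t)$ and $y_t=\tr(\br_t\widehat{p_t})+C_1/N$. The quantization of $|x-m_t|^2$ is $\sum_aZ_a^2$. By \eqref{V} and \eqref{gar}, for $C_1$ large enough,
\[
c(v_t+1/N)\le y_t\le C(v_t+1/N),\qquad\|\widehat{\partial_ap_t}\|_{\br_t}^2\le Cy_t .
\]
By \eqref{mean} and \eqref{gen}, the drift of $y_t$ is
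\[
\tr(\br_t\widehat{q_t})+\sum_a\tr\Big(\br_t\,\widehat{\partial_ap_t}\,\big(U_a-\tr(E_aw_t)I\big)\Big)+O(1/N).
\]
By \eqref{q}, \eqref{gar} and the Cauchy--Schwarz inequality, this is at most $-2\lambda y_t+Cb_t\sqrt{y_t}+C/N$. By concavity, the drift of $\sqrt{y_t}$ is at most $-\lambda\sqrt{y_t}+Cb_t+CN^{-1/2}$. Take expectations and integrate from $T_0$.
\end{IEEEproof}

We now examine (H2). Let $\mathcal C$ be the closure of the set of maps $c\Gamma$, where $c>0$ and $\Gamma$ belongs to the support of the law of some $\Lambda_t$, $t>0$. By independence of increments, $\mathcal C$ is stable under composition. Rank-one conditions such as (ii) below go back to Kochman and Reeds \cite{KR} for hidden Markov chains. For discrete-time quantum trajectories, see \cite{BFPP} in the case of perfect detection and \cite{ABBP} in the imperfect case.

\begin{lemma}[filter stability]\label{crit}
Assume (H1). The following are equivalent.
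\begin{enumerate}
\item[(i)] Condition (H2) holds.
\item[(ii)] $\mathcal C$ contains a map $X\mapsto\tr(BX)\,\pi$ with $\pi\in S_d$, $B\ge0$ and $\tr(Bm_*)>0$.
\item[(iii)] $\sup_{\sigma,x\in S_d}\Delta_t(\sigma,x)\to0$ as $t\to\infty$.
\end{enumerate}
If $\eta=1$, they are also equivalent to purification, that is, $\E^{m_*}[1-\tr x_t^2]\to0$ for $x=m_*$.
\end{lemma}
\begin{IEEEproof}
\emph{Step 1: a consequence of linear stability.} Call \emph{enclosure} a nonzero subspace invariant under $L$ and $\iu H_*+\frac12L^\dagger L$. Equivalently, states supported in it remain so under $e^{t\cL}$, where $\cL=\cL_{H_*}$. By the structure theorem of \cite{BN}, every stationary state of $e^{t\cL}$ is a convex combination of stationary states whose ranges are mutually orthogonal minimal enclosures. Apply this to $m_*$, with positive weights and ranges $\cR_1,\dots,\cR_n$. Let $p$ be the orthogonal projection on $\cR:=\cR_1$.

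The matrix $e^{t\cL^\dagger}p$ lies between $0$ and $I$. It is the identity on $\cR$ and vanishes on the other $\cR_i$. In particular it dominates $p$, so it increases to a limit $p_\infty$ with $\cL^\dagger p_\infty=0$ and $[p_\infty,m_*]=0$. By \eqref{lin}, $\tr(p_\infty F'(m_*)z)=0$ for all $z$. Since $F'(m_*)$ is invertible on traceless matrices, $p_\infty$ is scalar, so $p_\infty=I$. Thus $\cR$ is the range of $m_*$, and
\begin{equation}\label{abs}
\tr(p\,e^{t\cL}\sigma)\to1\qquad\text{for all }\sigma\in S_d .
\end{equation}
Every enclosure supports a stationary state, whose range lies in $\cR$ by \eqref{abs}. By minimality of $\cR$, \emph{every enclosure contains $\cR$}.

\emph{Step 2: (iii) $\Rightarrow$ (i) $\Rightarrow$ (ii).} The first implication is trivial. For the second, take $x=m_*$ and $\hat\Lambda_t=\Lambda_t/\tr\Lambda_tm_*$. By \eqref{contr}, $\E^{m_*}\|\hat\Lambda_t\|_\diamond\le C$. Since states span the matrices, (H2) gives $\E^{m_*}\|\hat\Lambda_t-x_t\tr\hat\Lambda_t(\cdot)\|_\diamond\to0$. By Markov's inequality we can choose realizations in $\mathcal C$, along a sequence $t\to\infty$, for which the first norm stays bounded and the second tends to zero. Any accumulation point has the form in (ii), with $\tr(Bm_*)=1$.

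\emph{Step 3: (ii) $\Rightarrow$ (iii).} The Stratonovich drift of $\Lambda_t$ is $\mathcal J=\cL-\frac12\cK^2$, that is,
\[
\mathcal JX=JX+XJ^\dagger+(1-\eta)LXL^\dagger,\qquad J=-\iu H_*-\tfrac12L^\dagger L-\tfrac\eta2L^2 .
\]
By the support theorem \cite{SV}, the solutions of the Stratonovich equation with $Y$ replaced by a piecewise linear path lie in the support. So $\mathcal C$ contains all products
\begin{equation}\label{prod}
\Gamma=e^{t_n(\mathcal J+y_n\cK)}\cdots e^{t_1(\mathcal J+y_1\cK)},\qquad t_i>0,\ y_i\in\mathbb R .
\end{equation}
Expanding in the positive map $X\mapsto(1-\eta)LXL^\dagger$ shows that $\Gamma X\ge SXS^\dagger$ for $X\ge0$, where
\[
S=e^{t_n(J+\sqrt\eta\,y_nL)}\cdots e^{t_1(J+\sqrt\eta\,y_1L)} .
\]

Given $\sigma,x\in S_d$, choose nonzero vectors with $\sigma\ge\xi\xi^\dagger$ and $x\ge\xi'\xi'^\dagger$. The span of all vectors $S\xi$ is invariant under $J$ and $L$. It is therefore an enclosure and contains $\cR$, on which $B$ does not vanish. Hence $\xi^\dagger S^\dagger BS\xi$ is a nonzero real analytic function of $(t_i,y_i)_{i\le n}\in\mathbb R^{2n}$ for some $n$, and then for all larger $n$. The same holds for $\xi'$. The product of the two functions is nonzero at some point with all $t_i>0$. For the corresponding $\Gamma$, the element $X\mapsto\tr(B\,\Gamma X)\pi$ of $\mathcal C$ sends both $\sigma$ and $x$ to positive multiples of $\pi$. So for every $\epsilon>0$ there is $t$ such that $\|\sigma_t-x_t\|_1<\epsilon$ with positive probability.

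Under the law with expectation $\E^\sigma$, the pair $(\sigma_t,x_t)$ solves an autonomous equation with Lipschitz coefficients on the compact set $S_d^2$. It is thus a Feller process, and the probability just considered is lower semicontinuous in $(\sigma,x)$. Let $\zeta$ be the first time at which $\|\sigma_t-x_t\|_1\le\epsilon$. By compactness, there is $\tau$ such that the probability of $\{\zeta\le\tau\}$ is bounded below by a positive constant. By the Markov property, the probability of $\{\zeta>t\}$ tends to zero uniformly in $(\sigma,x)$. Also $\Delta_t(\sigma,x)\le2\|\sigma-x\|_1$, by \eqref{contr} and because $X\mapsto\Lambda_tX-x_t\tr\Lambda_tX$ annihilates $x$. The strong Markov property at $\zeta$ now gives $\limsup_t\sup_{\sigma,x}\Delta_t(\sigma,x)\le2\epsilon$.

\emph{Step 4: the case $\eta=1$.} Take $x=m_*$. Write $m_*$ as a convex combination of pure states $\sigma$. Then $\E^{m_*}$ is the same combination of the $\E^\sigma$. Each $\sigma_t$ is pure, so $\E^\sigma[1-\tr x_t^2]\le2\Delta_t(\sigma,m_*)$. Thus (H2) implies purification.

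For the converse we use the inequality $\|X-qXq\|_1\le2(\tr X)^{1/2}(\tr(I-q)X)^{1/2}$, valid for $X\ge0$ and any orthogonal projection $q$. Let $y\in S_d$ and let $q$ project on a top eigenvector of $y$. Then $\tr(I-q)y\le1-\tr y^2$, and we get
\begin{equation}\label{dom}
0\le X\le ny\quad\Longrightarrow\quad\|X-y\tr X\|_1\le Cn(1-\tr y^2)^{1/2}.
\end{equation}
Fix $\sigma\in S_d$ and $s>0$, and let $X=p(\Lambda_s\sigma)p$. The map $\Lambda_s$ has the form $V_s(\cdot)V_s^\dagger$, with $V_s$ invertible and $V_s\cR=\cR$. So $\Lambda_sm_*$ has range $\cR$, and the events $\Omega_n=\{X\le n\Lambda_sm_*\}$ increase to a set of full measure. On $\Omega_n$ we have $0\le\Lambda_t\Lambda_s^{-1}X\le n\Lambda_tm_*$ for $t\ge s$. Purification, \eqref{dom} and \eqref{contr} give
\[
\limsup_{t\to\infty}\Delta_t(\sigma,m_*)\le2\,\EQ\|\Lambda_s\sigma-X\|_1+2\,\EQ[\mathbf 1_{\Omega_n^c}\tr X].
\]
The last term vanishes as $n\to\infty$. The other is at most $4(\tr(I-p)e^{s\cL}\sigma)^{1/2}$, which vanishes as $s\to\infty$ by \eqref{abs}.
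\end{IEEEproof}

The last lemma turns this qualitative stability into exponential estimates for the controlled MF filter. Submultiplicativity is used for a similar purpose in \cite{BFPP}, and the proof of (ii) follows the asymptotic coupling idea of \cite{HMS}.

\begin{lemma}[exponential forgetting]\label{mix}
Assume (H1) and (H2). For all small enough $\kappa$ and all $s\le t$:
\begin{enumerate}
\item[(i)] $\theta(t,s)\le Ce^{-\lambda(t-s)}$;
\item[(ii)] $\Lip(P_{s,t}\varphi)\le Ce^{-\lambda(t-s)}\Lip\varphi$ for every Lipschitz function $\varphi$ on $S_d$;
\item[(iii)] $\|G_s\|_\infty\le Ce^{-\lambda(t-s)}(\|G\|_\infty+\Lip G)$ for every centered $G$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) By Lemma \ref{crit}(iii) there is $\tau$ such that $\sup_x\EQ\|\Lambda_\tau-x_\tau\tr\Lambda_\tau(\cdot)\|_\diamond\le1/4$. By Lemma \ref{lyap}, $\sup_x\|h_r(x)-H_*\|\le C(e^{-\lambda r}+\kappa)$. On $[s,s+\tau]$, compare the linear equation and \eqref{bel} with their versions for $H_*$, driven by the same noise. The standard $L^2$ stability estimate for Lipschitz equations gives
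\[
\theta(s+\tau,s)\le\tfrac14+C(e^{-\lambda s}+\kappa).
\]
This is at most $1/2$ for $s$ large and $\kappa$ small, and \eqref{sub} gives (i).

(ii) For $x,x'\in S_d$, write $\gamma_t=\gamma^x_{t,s}$, $\omega_t=\Phi^x_{t,s}x$, and likewise $\gamma'_t$, $\omega'_t$ for $x'$. Let $\Phi'_{t,r}$ be the linear flow with Hamiltonian $h_t(\gamma'_t)$. Then
\begin{equation}\label{duh1}
\omega_t=\omega'_t+\Phi'_{t,s}(x-x')-\iu\int_s^t\big(u(\gamma_r)-u(\gamma'_r)\big)\Phi'_{t,r}[\hat H,\omega_r]\,\dd r .
\end{equation}
Let $\epsilon_t=\EQ[\tr\omega_t\,\|\gamma_t-\gamma'_t\|_1]$. Applying $X\mapsto X-\gamma'_t\tr X$ to \eqref{duh1} gives
\[
\epsilon_t\le\theta(t,s)\|x-x'\|_1+C\kappa\int_s^t\theta(t,r)\epsilon_r\,\dd r .
\]
By (i) and Gronwall's lemma, $\epsilon_t\le Ce^{-\lambda(t-s)}\|x-x'\|_1$ for small $\kappa$, with a smaller $\lambda$.

Let $\mathrm{TV}=\frac12\EQ|\tr\omega_t-\tr\omega'_t|$ be the total variation distance between the two laws of the record. By \eqref{duh1} and \eqref{contr}, $\mathrm{TV}\le C\|x-x'\|_1$. By Girsanov's theorem, the relative entropy of the first law with respect to the second is
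\[
\mathrm{KL}=\frac12\int_s^t\EQ\big[\tr\omega_r\,|\tr\cK(\gamma_r-\gamma'_r)|^2\big]\dd r\le C\int_s^t\epsilon_r\,\dd r\le C .
\]
The Bretagnolle--Huber inequality $1-\mathrm{TV}\ge\frac12e^{-\mathrm{KL}}$ \cite[Lemma 2.6]{Ts} gives $\mathrm{TV}\le1-c_0$ for a constant $c_0>0$. Hence, with $\osc\varphi=\sup\varphi-\inf\varphi$,
\[
|P_{s,t}\varphi(x)-P_{s,t}\varphi(x')|\le C_0e^{-\lambda(t-s)}\|x-x'\|_1\Lip\varphi+\min\big(1-c_0,\,C_0\|x-x'\|_1\big)\osc\varphi .
\]
Put $\langle\varphi\rangle=\osc\varphi+\frac{c_0}{2C_0}\Lip\varphi$, a seminorm equivalent to $\Lip\varphi$. We get $\langle P_{s,t}\varphi\rangle\le C\langle\varphi\rangle$ for all $s\le t$, and $\langle P_{s,t}\varphi\rangle\le(1-c_0/2)\langle\varphi\rangle$ once $t-s$ exceeds a constant. Iteration gives (ii).

(iii) Let $\varphi(x)=\tr(xG(x))$ and $r=(s+t)/2$. By definition, $\tr(yG_r(y))=P_{r,t}\varphi(y)$. So for $\sigma,x\in S_d$,
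\[
\tr(\sigma G_s(x))=\EQ\tr\big((\Theta^x_{r,s}\sigma)\,G_r(\gamma^x_{r,s})\big)+\EQ\big[\tr(\Phi^x_{r,s}\sigma)\,P_{r,t}\varphi(\gamma^x_{r,s})\big].
\]
The first term has modulus at most $\theta(r,s)\|G\|_\infty$. Since $G$ is centered, $P_{r,t}\varphi$ has mean zero under the law of $\tilde\gamma_r$. The second term thus has modulus at most $\osc P_{r,t}\varphi$. Now apply (i) and (ii), and take the supremum over $\sigma$ and $x$.
\end{IEEEproof}

\section{Applications and optimality}
\subsection{Measurement of a nondegenerate observable}
For a Hermitian measurement operator with simple spectrum, the criterion is algebraic and does not depend on $\eta$.

\begin{corollary}\label{herm}
Let $\eta\in(0,1]$ and let $L$ be diagonal with distinct real entries. The assertions of Theorem \ref{main} hold if and only if both of the following hold.
\begin{enumerate}
\item[(1)] The graph on $\{1,\dots,d\}$ whose edges are the nonzero off-diagonal entries of $H+A^{I/d}$ is connected.
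\item[(2)] $[H+A^m,m]\ne0$ for every diagonal $m\in S_d$ other than $I/d$.
\end{enumerate}
For every $A$, this is true for all $H$ outside a finite union of proper affine subspaces.
\end{corollary}
\begin{IEEEproof}
Here $F(I/d)=0$, so (H1) forces $m_*=I/d$, and $F'(I/d)=\cL_{H+A^{I/d}}$. If (1) fails, a nonzero traceless diagonal matrix commutes with $H+A^{I/d}$, and it lies in the kernel of $F'(I/d)$. If (2) fails, $F$ has a second zero in $S_d$. So (H1) implies (1) and (2).

Conversely, assume (1) and (2). For Hermitian $h$ and $z$ we have $2\tr(z\cL_hz)=-|[L,z]|^2$. By LaSalle's principle, the limit sets of $\phi_t$ in $S_d$ consist of diagonal trajectories. Along them $\dot m=-\iu[H+A^m,m]$ is diagonal and has zero diagonal, so it vanishes. By (2), $m=I/d$. For the linearized equation, the same argument shows that limit points are diagonal, traceless and commute with $H+A^{I/d}$. They vanish by (1). This proves (H1).

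In \eqref{prod}, take $n=1$ and $y_1=s/(\sqrt\eta\,t_1)$, and let $t_1\to0$. This shows that $X\mapsto e^{sL}Xe^{sL}$ belongs to $\mathcal C$. Normalizing and letting $s\to\infty$, we find that $X\mapsto\tr(\pi X)\pi$ belongs to $\mathcal C$, where $\pi$ is the top eigenprojection of $L$. Lemma \ref{crit} gives (H2).

Finally, suppose that (1) or (2) fails. Then there are a nonempty proper subset $S\subset\{1,\dots,d\}$ and a diagonal $m\in S_d$ such that the $S\times S^c$ block of $H+A^m$ vanishes. For given $S$, this confines that block of $H$ to an affine space of real dimension at most $d-1$. The space of all such blocks has real dimension at least $2(d-1)$.
\end{IEEEproof}

For example, take the qubit model of \cite{CAG} with an arbitrary coupling $g\in\mathbb R$ and a constant drive $\Omega$:
\[
L=\sigma_z,\qquad H=\sigma_z+\Omega\sigma_x,\qquad\hat H=\sigma_x,\qquad A=g(\sigma_+\otimes\sigma_-+\sigma_-\otimes\sigma_+).
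\]
Here $A^m=0$ for diagonal $m$. So for every $g$ and every $\eta\in(0,1]$, the assertions of Theorem \ref{main} hold if and only if $\Omega\ne0$.

\begin{remark}\label{limits}
Two qubit examples with $L=\sigma_z$ mark the limits of the theorem.

\emph{Purification alone does not give uniformity in time, even from product states.} Take $\eta=1$, $H=0$, $u=0$, $A=\sigma_x\otimes\sigma_x$, $\rho_0=\mathrm{diag}(1,0)$ and $\br_0=\rho_0^{\otimes N}$. Then $A^{m_t}=0$, so the MF filter is a purifying non-demolition filter, and $\gamma^j_t=\tilde\gamma^j_t=\rho_0$. The LaSalle argument above applies to $\E\br_t$. Its limit points are diagonal, commute with $\sum_{j<k}A_{jk}$, and are supported on configurations with an even number of flipped spins. So they are uniform on these configurations, and $\E\rho^1_t\to I/2$. Thus $\liminf_{t\to\infty}\E\|\rho^1_t-\gamma^1_t\|_1\ge1$ for every $N\ge2$.

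\emph{The restriction on $\kappa$ cannot be dropped from (c).} Take $A=0$, $H=\hat H=\sigma_x$ and $u(x)=-(\tr\sigma_zx)^2$. Conditions (H1) and (H2) hold by Corollary \ref{herm}. Both eigenprojections of $\sigma_z$ are stationary for the controlled filter. Starting the particles at one and the filters at the other gives $D_t=2$ for all $t$ and $N$.
\end{remark}

\subsection{Optimality of the rate}
The rate $N^{-1/2}$ cannot be improved, even for a single marginal. For pure states and $\eta=1$, the fluctuations on this scale are described in \cite{Kar}.

\begin{proposition}\label{sharp}
Let $\eta\in(0,1]$, $u=0$ and $\br_0=\rho_0^{\otimes N}$. Suppose that $[A^{\tilde\gamma_t-m_t},m_t]$ is not almost surely zero for some $t$. Then
\[
\liminf_{N\to\infty}\ \sqrt N\sup_{s\le t+1}\E\|\rho^1_s-\gamma^1_s\|_1>0 .
\]
\end{proposition}
\begin{IEEEproof}
In this proof constants may depend on $t$, and $s\le t+1$. Let $\epsilon_N$ be the supremum, which by symmetry is the same for every particle. Put $\bar\gamma_s=\frac1N\sum_j\tilde\gamma^j_s$. By \eqref{couple}, $\E|\bar\rho_s-\bar\gamma_s|\le C\epsilon_N$.

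The facts \eqref{gar} and \eqref{gen} do not use (H1). Applied with $p=|x-m_s|^2$, they show that the drift of $v_s$ is at most $C(v_s+1/N)$. Thus $\E v_s\le C/N$. Applied with $p=x_a$, \eqref{gen} shows that $\bar\rho_s$ has drift $F(m_s)+F'(m_s)(\bar\rho_s-m_s)+O(v_s+1/N)$. The drift of $\bar\gamma_s$ is $\cL_{H+A^{m_s}}\bar\gamma_s$. By \eqref{lin}, the drift of $\bar\rho_s-\bar\gamma_s$ is therefore
\[
-\iu[A^{\bar\gamma_s-m_s},m_s]+O\big(|\bar\rho_s-\bar\gamma_s|+v_s+1/N\big).
\]
Integrate over $[t,t+\tau]$, with $\tau\le1$, and condition on $\cF_t$. This gives
\[
\E\Big|\frac1N\sum_j\xi^j\Big|\le C\Big(\epsilon_N+\frac1N\Big),\qquad\xi^j=\int_t^{t+\tau}\E\big[[A^{\tilde\gamma^j_s-m_s},m_s]\,\big|\,\tilde\gamma^j_t\big]\dd s .
\]
The $\xi^j$ are i.i.d., bounded and centered, and their law does not depend on $N$. By continuity and the hypothesis, they are not almost surely zero if $\tau$ is small. By the central limit theorem, the left side is at least $cN^{-1/2}$ for large $N$.
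\end{IEEEproof}

For instance, let $L=\sigma_z$, $H=\sigma_x$, $A=\sigma_z\otimes\sigma_z$ and $\rho_0=(I+\sigma_x)/2$. The conditions of Corollary \ref{herm} hold, and $m_t=(I+e^{-2t}\sigma_x)/2$. The commutator in Proposition \ref{sharp} equals $\iu e^{-2t}\tr(\sigma_z\tilde\gamma_t)\sigma_y$. It does not vanish identically, because the diffusion coefficient of $\tr(\sigma_z\tilde\gamma_t)$ at time $0$ is $2\sqrt\eta$. So for every efficiency and all large $N$,
\[
cN^{-1/2}\le\sup_{t\ge0}\E\|\rho^1_t-\gamma^1_t\|_1\le CN^{-1/2}.
\]

\section{Conclusions}
For finite-dimensional particles with zero or weak feedback, the uniform estimate \eqref{est} is equivalent to two properties of the limit: stability of the averaged equation, and stability of the filter at its equilibrium. Given the first property, the second is purification when the detection is perfect. The resulting rate is optimal in general.

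The equivalence concerns \eqref{est}, which includes exponential forgetting of the initial deviation. Weaker forms of uniform convergence may hold under weaker conditions, and we do not characterize them. Our constants come from compactness arguments and are not explicit. Stabilizing feedback of large gain, such as that simulated in \cite{CAG}, is covered here only on bounded intervals, by Proposition \ref{finite}. The uniform-in-time question raised for such feedback in \cite{LZGD} is not settled by our result.

\end{document}
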